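# A SHARP DIMENSION-FREE CONVERGENCE RATE FOR STRUCTURED BFGS WITH INCOMPLETE HESSIAN INFORMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the structured BFGS updates $B^M$ and $B^P$ of Petra, Chiang, and Anitescu, with a Wolfe linesearch that tries the unit step first. We work near a minimizer at which the Hessian is positive definite and its known and missing parts are Lipschitz continuous. Suppose that the initial approximation of the missing Hessian at the minimizer has an error of rank at most $r$, not necessarily small, and that its sum with the known Hessian there is positive definite. We prove that $N$ iterations of $B^P$ then multiply the distance to the minimizer by at most $2\exp(-cN^{\varphi}/(r+1)^{\varphi-1})$, where $\varphi=(1+\sqrt5)/2$. Neither $c$ nor the size of the neighborhood depends on the dimension. No dimension-free bound can have a larger exponent than $\varphi$, even for $r=0$. Under the same hypotheses, $B^M$ has no dimension-free superlinear bound. For both updates we give a rate in terms of the singular values of an initial error matrix.

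**Key words.** structured quasi-Newton, BFGS, incomplete Hessian, superlinear rate, worst-case analysis

**AMS subject classifications.** 90C53, 90C30, 65K05

## 1. Introduction and motivation.

We consider the problem

$$\min_{x\in\mathbb R^n} f(x),\qquad f(x)=k(x)+u(x), \tag{1}$$

where both gradients and the Hessian $K(x)=\nabla^2k(x)$ can be evaluated, while $U(x)=\nabla^2u(x)$ cannot. Petra, Chiang, and Anitescu [13] derived two BFGS formulas, $B^M$ and $B^P$, for approximations of the form $K(x_i)+A_i$. Their main result [13, Theorem 14] is that both give q-superlinear convergence if the initial point and matrix are sufficiently close to a nondegenerate minimizer $x_*$ and its Hessian.

That theorem gives no rate. It therefore does not distinguish the two formulas from each other or from unstructured BFGS. For quadratic functions and exact linesearches, [13, section 3.5] shows that the rank of the missing Hessian takes the place of the dimension. For nonlinear functions this effect was examined only numerically. Our goal is to determine the rate that low rank guarantees for nonlinear functions and a Wolfe linesearch.

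We recall the updates and state our assumptions in section 2. The assumptions on $f$ are those of [13]. In section 3 we prove an explicit local rate for both updates (Theorem 9), without requiring the initial matrix to be accurate. In particular, suppose that $K(x_*)+A_0$ is positive definite, that $A_0-U(x_*)$ has rank at most $r$, and that $x_0$ is close to $x_*$. Then the errors $e_N$ of $B^P$, in the norm defined by $\nabla^2f(x_*)$, satisfy

$$e_N\le 2e_0\exp\left(-c\,\frac{N^{\varphi}}{(r+1)^{\varphi-1}}\right),\qquad \varphi=\frac{1+\sqrt5}{2}. \tag{2}$$

The constant $c$ and the neighborhood are independent of $n$ and $r$.

We then show in section 4 that the exponent is exact. For every $N$ there is a problem with $r=0$, of dimension growing with $N$, on which $e_N\ge\exp(-CN^\varphi)$ (Theorem 15). We also show that $B^M$ can converge only linearly for $n-1$ iterations even when $u\equiv0$ (Theorem 16). The choice between the two formulas was left undecided in [13, section 2]; for dimension-free local rates, our results decide it in favor of $B^P$.

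The asymptotic theory of secant methods goes back to [2, 6], and to [5] for structured BFGS. Compact representations of $B^M$ and $B^P$ are given in [3]. Explicit rates for classical BFGS were obtained locally by Rodomanov and Nesterov [17] and Jin and Mokhtari [9], and globally in [8, 15]. These rates have the form $\exp(-\Omega(N\log N))$; the rate $N^{-N/2}$ of [9] is dimension-free when the initial error is small in the Frobenius norm. Theorem 9 includes classical BFGS as the case $k\equiv0$, and its rate is of higher order in $N$. The methods of [16, 11, 10] achieve dimension-dependent rates $\exp(-\Omega(N^2))$ or better, but they choose other curvature pairs using the full Hessian, which is unavailable in (1). The idea that the singular values of the initial error govern a secant method appears in Griewank's Hilbert space analysis [7].

Several of our tools have precedents. We compare each update with the one that uses the exact curvature at $x_*$, as in [5, 13]. Determinants serve as potentials in [4, 17]. Our potential is a different, regularized determinant, used at many scales, and counting with it resembles the elliptical potential argument of online learning [1]. Powell [14] analyzed unit-step BFGS on planar quadratics, and our slow examples contain long, nearly planar stretches. Prescribing iterates and then interpolating an objective is a standard device; see, for example, [12].

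**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\sigma_1(F)\ge\sigma_2(F)\ge\cdots$ for singular values. The orthogonal projector onto $v^\perp$ is $\Pi_v$, and "p.d." means positive definite. The relation $a\asymp b$ means that $a/b$ lies between two positive constants. No constant depends on $n$.

## 2. The structured updates and the initial error.

Given $x_0$ and a symmetric $A_0$, the algorithm sets

$$B_i=K(x_i)+A_i,\qquad p_i=-B_i^{-1}\nabla f(x_i),\qquad x_{i+1}=x_i+\alpha_ip_i .$$

Let $s_i=x_{i+1}-x_i$, $\bar y_i=\nabla u(x_{i+1})-\nabla u(x_i)$, $z_i=\bar y_i+K(x_{i+1})s_i$, and

$$\mathbb B(s,z,W)=-\frac{Wss^TW}{s^TWs}+\frac{zz^T}{z^Ts}.$$

The two updates of [13] are

$$B^M_{i+1}=B^M_i+\mathbb B(s_i,z_i,B_i^M), \tag{3}$$

$$A^P_{i+1}=A^P_i+\mathbb B\big(s_i,z_i,A_i^P+K(x_{i+1})\big). \tag{4}$$

Let $x_*$ be a local minimizer with $B_*=\nabla^2f(x_*)$ p.d. The updates and the Wolfe conditions are affine invariant. We therefore use the coordinates $B_*^{1/2}(x-x_*)$ throughout, so that

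$$x_*=0,\qquad K(0)+U(0)=I,\qquad e_i:=\|x_i\|.$$

ASSUMPTION 1. *The functions $k$ and $u$ are $C^2$ on $\mathcal N=\{\|x\|\le\bar e\}$. On this ball $\|K(x)-K(0)\|\le L\|x\|$ and $\|U(x)-U(0)\|\le L\|x\|$, and $L\bar e\le1/4$.*

This follows from [13, Assumptions 3–5] after shrinking the neighborhood. It implies $\frac12I\preceq\nabla^2f\preceq\frac32I$ on $\mathcal N$. Hence $d_i:=\sqrt{2(f(x_i)-f(0))}$ satisfies

$$\tfrac12e_i^2\le d_i^2\le\tfrac32e_i^2 . \tag{5}$$

ASSUMPTION 2. *Let $0<c_1<1/2$ and $c_1<c_2<1$. The linesearch returns $x_{i+1}\in\mathcal N$ with*

$$f(x_{i+1})\le f(x_i)+c_1\alpha_i\nabla f(x_i)^Tp_i,\qquad \nabla f(x_{i+1})^Tp_i\ge c_2\nabla f(x_i)^Tp_i .$$

*It returns $\alpha_i=1$ whenever $x_i+p_i\in\mathcal N$ satisfies the first inequality and $|\nabla f(x_i+p_i)^Tp_i|\le c_2|\nabla f(x_i)^Tp_i|$.*

If $e_0\le\bar e/2$, then by (5) all points of $\mathcal N$ with $f\le f(x_0)$ are interior. Such steps therefore exist along every descent direction.

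To treat the updates together, put $Q_i=W_i=B_i^M$ for (3). For (4), put $Q_i=A_i^P+K(0)$ and $W_i=A_i^P+K(x_{i+1})$. In both cases

$$Q_{i+1}=Q_i+\mathbb B(s_i,z_i,W_i). \tag{6}$$

We call $E=Q_0-I$ the *initial error*. For the two updates it equals

$$E^P=A_0-U(0),\qquad E^M=A_0-U(0)+K(x_0)-K(0). \tag{7}$$

The extra term in $E^M$ is small, but it can have full rank.

ASSUMPTION 3. *The eigenvalues of $I+E$ lie in $[1/\kappa,\kappa]$ for some $\kappa\ge1$. Moreover, $e_0\le\bar e/2$ and $Le_0\le\epsilon$, where $\epsilon=\epsilon(\kappa,c_1,c_2)>0$ is sufficiently small.*

## 3. Convergence analysis of the linesearch algorithm.

Assumptions 1–3 are in force in this section. Constants depend only on $\kappa,c_1,c_2$, and in section 3.3 also on an exponent $\beta$. They do not change when $\epsilon$ is decreased, which we do finitely many times. Define

$$F_i=Q_i^{-1}-I,\qquad v_i=p_i/\|p_i\|,\qquad \rho_i=\|F_iv_i\| .$$

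If an iterate equals $x_*$, the algorithm stops. All later errors are then read as zero, and sums over iterations are truncated.

**3.1. Hereditary positive definiteness.** We first show that each update compresses $F_i$ to $v_i^\perp$, up to a small perturbation of bounded rank.

LEMMA 4. *For all $i$, the matrices $B_i$ and $W_i$ are p.d., $z_i^Ts_i>0$, and the eigenvalues of $Q_i$ lie in $[1/(2\kappa),2\kappa]$. There is $c_3>0$ such that $d_{i+1}\le \mathrm e^{-c_3}d_i$. Furthermore,*

$$F_{i+1}=\Pi_{v_i}F_i\Pi_{v_i}+\Delta_i,\qquad \|\Delta_i\|=O(Le_i),\qquad \operatorname{rank}\Delta_i\le4. \tag{8}$$

*Proof.* Suppose that the eigenvalue bound holds up to index $i$ and the other assertions hold below $i$. By (5), $Le_i\le\sqrt3\epsilon$. Since $\|B_i-Q_i\|\le Le_i$, the eigenvalues of $B_i$ lie in $[1/(4\kappa),4\kappa]$. The second Wolfe condition gives $(1-c_2)|\nabla f(x_i)^Tp_i|\le\frac32\alpha_i\|p_i\|^2$. The first then gives

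$$f(x_i)-f(x_{i+1})\ge\tfrac23c_1(1-c_2)\frac{(\nabla f(x_i)^Tp_i)^2}{\|p_i\|^2}\asymp d_i^2 .$$

This proves the linear decrease, and in particular $e_{i+1}\le\sqrt3e_i$. Assumption 1 now yields

$$\|W_i-Q_i\|=O(Le_i),\qquad \|z_i-s_i\|=O(Le_i)\|s_i\| .$$

Thus $W_i$ is p.d., and both denominators in (6) are $\asymp\|s_i\|^2$. Consequently $Q_{i+1}$ differs from $\widehat Q=Q_i+\mathbb B(s_i,s_i,Q_i)$ by a matrix of norm $O(Le_i)$ and rank at most 4. The inverse BFGS formula gives

$$\widehat Q^{-1}=\Pi_{v_i}Q_i^{-1}\Pi_{v_i}+v_iv_i^T=I+\Pi_{v_i}F_i\Pi_{v_i}.$$

The eigenvalues of this matrix lie in the convex hull of 1 and the spectrum of $Q_i^{-1}$. Inverting $Q_{i+1}$ therefore proves (8). It also shows that the eigenvalues of $Q_{i+1}^{-1}$ are within $\sum_{j\le i}\|\Delta_j\|=O(\epsilon)$ of $[1/\kappa,\kappa]$, which closes the induction. ∎

In particular, the safeguards of [13, section 3.1] are never needed under our assumptions.

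LEMMA 5. (i) *There is $\theta_0=\theta_0(c_1,c_2)\in(0,1/2]$ such that $\alpha_i=1$ whenever $Le_i\le\theta_0$ and $\|x_i+p_i\|\le\theta_0e_i$. This part does not use Assumption 3.*

(ii) *There is $\bar\rho>0$ such that $\rho_i\le\bar\rho$ implies $\alpha_i=1$, $\|s_i\|\asymp e_i$, and*

$$x_{i+1}=Q_iF_is_i+O(Le_i^2),\qquad e_{i+1}=O(\rho_i+Le_i)\,e_i. \tag{9}$$

*Proof.* Under the hypotheses of (i), Taylor's formula gives, with absolute constants,

$$f(x_i+p_i)-f(x_i)=-\big(\tfrac12+O(\theta_0)\big)e_i^2,\qquad \nabla f(x_i)^Tp_i=-(1+O(\theta_0))e_i^2,$$

and $\nabla f(x_i+p_i)^Tp_i=O(\theta_0)e_i^2$. Since $c_1<1/2$, the unit step is accepted for small $\theta_0$.

For (ii), the equation $B_ip_i=-\nabla f(x_i)$ implies $\|p_i\|\asymp e_i$ and $Q_ip_i=-x_i+O(Le_i^2)$. Since $I-Q_i=Q_iF_i$, we obtain $x_i+p_i=Q_iF_ip_i+O(Le_i^2)$. Part (i) applies when $\bar\rho$ and $\epsilon$ are small. ∎

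**3.2. Counting the slow iterations.** By (9), an iteration can be slow only if $\rho_i$ is large. To count the indices with $\rho_i\ge\lambda$, we define, for symmetric $F$, a unit vector $v$, and $\lambda>0$,

$$\Phi_\lambda(F)=\log\det(I+F^2/\lambda^2),\qquad \chi_\lambda(F,v)=v^TF^2(\lambda^2I+F^2)^{-1}v .$$

LEMMA 6. *For symmetric $F$ and $\Delta$, the following hold:*

(i) $\Phi_\lambda(\Pi_vF\Pi_v)\le\Phi_\lambda(F)-\chi_\lambda(F,v)$;

(ii) $\Phi_\lambda(F+\Delta)\le\Phi_\lambda(F)+\operatorname{rank}(\Delta)\|\Delta\|/\lambda$;

(iii) $\Phi_\lambda(F+\Delta)\le\Phi_\lambda(F)+\operatorname{rank}(\Delta)\log(1+\|F+\Delta\|^2/\lambda^2)$;

(iv) $1-\chi_\lambda(F,v)=\min_a\{\|v-Fa\|^2+\lambda^2\|a\|^2\}$.

*Proof.* (i) Let $Z=I+\sqrt{-1}\,F/\lambda$, so that $\Phi_\lambda(F)=\log|\det Z|^2$. Cramer's rule, in an orthonormal basis containing $v$, gives

$$\det(I+\sqrt{-1}\,\Pi_vF\Pi_v/\lambda)=(v^TZ^{-1}v)\det Z .$$

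Moreover, $|v^TZ^{-1}v|^2\le\|Z^{-1}v\|^2=1-\chi_\lambda(F,v)$. Take logarithms.

(ii) Put $F_t=F+t\Delta$. The derivative of $\Phi_\lambda(F_t)$ is the trace of $2F_t(\lambda^2I+F_t^2)^{-1}\Delta$. The factor multiplying $\Delta$ has norm at most $1/\lambda$.

(iii) Use $\sigma_{l+\operatorname{rank}\Delta}(F+\Delta)\le\sigma_l(F)$.

(iv) Substitute the minimizer $a=(\lambda^2I+F^2)^{-1}Fv$. ∎

A single slow iteration may lower $\Phi_\lambda$ very little. The key observation is that the next iteration then lowers it by a constant, whatever the scale $\lambda$. Write $\chi_i=\chi_\lambda(F_i,v_i)$.

LEMMA 7. *There is $\bar\chi\in(0,1/2]$ with the following property. If $0<\lambda\le1$, $d_i\le\lambda d_0$, and $\rho_i\ge\lambda$, then $\chi_i\ge\bar\chi$ or $\chi_{i+1}\ge\bar\chi$.*

*Proof.* Write $F,v,\rho,\chi$ for the quantities at index $i$, and suppose $\chi<\bar\chi$. We have $Le_i\le\sqrt3\epsilon\rho$. Since $\|F\|\le2\kappa$, we also have $\rho^2\le(1+4\kappa^2)\chi$. Hence Lemma 5(ii) applies if $\bar\chi$ is small.

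Let $a=F^2(\lambda^2I+F^2)^{-1}v$ and $b=v-a$. Diagonalizing $F$ shows that

$$v^Ta=\chi,\qquad \|a\|\le\sqrt\chi,\qquad \|Fb\|\le\lambda\sqrt\chi\le\rho\sqrt\chi .$$

Therefore $|v^TFv|\le|a^TFv|+|v^TFb|\le2\rho\sqrt\chi$. Since $\Pi_vF\Pi_va=\Pi_v((1-\chi)Fv-Fb)$, it follows that $\|\Pi_vF\Pi_va-Fv\|\le4\rho\sqrt\chi$. With (8), this gives

$$F_{i+1}a=Fv+O(\sqrt{\bar\chi}+\epsilon)\rho. \tag{10}$$

We next identify the following search direction. We have $\|F_{i+1}-F\|\le2\rho+\|\Delta_i\|=O(\rho)$, and so $Q_{i+1}^{-1}Q_i=I+O(\rho)$. By (9),

$$p_{i+1}=-Q_{i+1}^{-1}x_{i+1}+O(Le_{i+1}^2)=-\|s_i\|\big(Fv+O(\rho^2+Le_i)\big).$$

Thus $p_{i+1}\neq0$ and $v_{i+1}=-Fv/\rho+O(\sqrt{\bar\chi}+\epsilon)$. Insert the vector $-a/\rho$ in Lemma 6(iv) and use (10):

$$1-\chi_{i+1}\le O(\bar\chi+\epsilon^2)+\lambda^2\chi/\rho^2 .$$

The right-hand side is at most $1/2$ for small $\bar\chi$ and $\epsilon$. ∎

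PROPOSITION 8. *Let $t\ge1$, $\lambda=\mathrm e^{-t}$, and $d_j\le\lambda d_0$. Then*

$$\#\{i\ge j:\rho_i\ge\lambda\}=O\big(\Phi_\lambda(F_0)+jt+1\big).$$

*Proof.* By (8) and Lemma 6(i)–(ii),

$$\Phi_\lambda(F_{i+1})\le\Phi_\lambda(F_i)-\chi_i+4\|\Delta_i\|/\lambda.$$

Linear convergence gives $\sum_{i\ge j}\|\Delta_i\|=O(\lambda)$. Hence $\sum_{i\ge j}\chi_i\le\Phi_\lambda(F_j)+O(1)$. By Lemma 7, the number of indices to be counted is at most $2/\bar\chi$ times this sum. Finally, $F_j-F_0$ has rank at most $2j$ by (6), so Lemma 6(iii) gives $\Phi_\lambda(F_j)\le\Phi_\lambda(F_0)+O(jt)$. ∎

**3.3. Local superlinear convergence.** The term $jt$ in Proposition 8 pays for the errors that the first $j$ secant pairs put into the matrix. It also suggests the exponent. If $\log(1/e_j)$ grows like $j^\gamma$, then $j$ is of order $t^{1/\gamma}$, and about $N=t^{1+1/\gamma}$ iterations bring the contraction factor down to $\mathrm e^{-t}$. Equating $Nt$ with $N^\gamma$ gives $\gamma^2=\gamma+1$. The induction below makes this rigorous.

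THEOREM 9. *Consider either update under Assumptions 1–3. Let $\beta\ge\varphi$ and $R\ge1$ be such that its initial error (7) satisfies*

$$\sum_l\log\big(1+\mathrm e^{2t}\sigma_l(E)^2\big)\le Rt^\beta\qquad\text{for all }t\ge1. \tag{11}$$

*Then $\alpha_i=1$ for all large $i$, $\|(B_i-I)s_i\|/\|s_i\|\to0$, and the convergence is q-superlinear. Moreover, there is $c=c(\kappa,\beta,c_1,c_2)>0$ such that*

$$e_N\le2e_0\exp\left(-cN\max\{1,(N/R)^{1/\beta}\}\right)\qquad\text{for all }N\ge0. \tag{12}$$

*Proof.* By Lemma 4, Proposition 8 applies for every $t\geq 1$ with some $j$. Hence $\rho_i\to0$. The qualitative assertions follow from Lemma 5 and $(B_i-I)v_i=-Q_iF_iv_i+O(Le_i)$.

Put $\Lambda_N=\log(d_0/d_N)$. This sequence is increasing, and $\Lambda_N\ge c_3N$. Since $F_0=-Q_0^{-1}E$, we have $\sigma_l(F_0)\le\kappa\sigma_l(E)$. Thus (11) gives $\Phi_{\mathrm e^{-t}}(F_0)\le R(t+\log\kappa)^\beta$. By Proposition 8 and (9), there are constants $C_0,t_0\ge1$ such that, whenever $t\ge t_0$ and $\Lambda_j\ge t$,

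$$\Lambda_{i+1}-\Lambda_i\ge t/2\quad\text{for all but at most }C_0(Rt^\beta+jt)\text{ indices }i\ge j. \tag{13}$$

Let $c_4=\min\{1/4,c_3/t_0\}$, and define $\theta$ by $\theta^\beta=c_4/(16C_0)^2$. We prove by strong induction on $N$ that

$$\Lambda_N\ge c_4Nt,\qquad\text{where } t=\theta(N/R)^{1/\beta}. \tag{14}$$

If $t\le t_0$, this follows from $\Lambda_N\ge c_3N$. Otherwise let $j=\lfloor N/(8C_0t)\rfloor\le N/8$. Since $N/t=Rt^{\beta-1}\theta^{-\beta}\ge8C_0$, we have

$$j\ge Rt^{\beta-1}\theta^{-\beta}/(16C_0).$$

The induction hypothesis at $j$ gives

$$\Lambda_j\ge c_4\theta R^{-1/\beta}j^{1+1/\beta}\ge\frac{c_4\theta^{-\beta}}{(16C_0)^2}\,R\,t^{\beta-1/\beta}\ge t .$$

The last step uses $\beta-1/\beta\ge1$, which is equivalent to $\beta\ge\varphi$.

We may therefore apply (13). The number of exceptional indices is at most $C_0\theta^\beta N+N/8\le N/4$. At least $N/2$ indices in $[j,N)$ thus contribute $t/2$ each, and $\Lambda_N\ge Nt/4$. This proves (14). Together with $\Lambda_N\ge c_3N$ and (5), it gives (12). ∎

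Condition (11) always holds with $\beta=\varphi$ and $R=O(n)$. Theorem 9 therefore gives the conclusion of [13, Theorem 14] for both updates, with a rate and without smallness of $E$. More generally, one can take $R=O(1+\operatorname{rank}E)$. Since $1/\varphi=\varphi-1$, we obtain the result announced in the introduction.

COROLLARY 10. *Under Assumptions 1–3, if $\operatorname{rank}(A_0-U(x_*))\le r$, then $B^P$ satisfies (2) for all $N$, with $c=c(\kappa,c_1,c_2)>0$.*

For example, the corollary applies with $A_0=0$ and $x_0$ near $x_*$ whenever $K(x_*)$ is p.d. and $U(x_*)$ has rank $r$. The algorithm need not know the range of $U(x_*)$, and the rank of $U$ at other points is unrestricted.

## 4. Worst-case problems.

Our lower bound for $B^P$ is built from stages. In each stage the algorithm behaves as it would on a quadratic function and removes its matrix error slowly. Meanwhile, the nonlinear terms build a much smaller matrix error in unused coordinates, and that error slows down the next stage.

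Constants in this section are absolute unless stated otherwise. Fix $\epsilon_0=\min\{1/100,\theta_0,\epsilon(1,c_1,c_2)\}$.

**4.1. Slow runs on quadratic functions.** A *run* of length $\ell$ is a sequence of p.d. matrices $Q_j$ and nonzero points $x_j$, $0\le j\le\ell$, with

$$Q_js_j=-x_j,\qquad Q_{j+1}=Q_j+\mathbb B(s_j,s_j,Q_j).$$

This is unit-step BFGS on $\frac12\|x\|^2$. All points of a run may be scaled by a common factor. A *window* is a triple of steps $j,j+1,j+2$ such that $e_{j+2}/e_{j+1}\le0.6\,e_{j+1}/e_j$. The following result is proved in Appendix A.

PROPOSITION 11. (i) *For $0<\varsigma\le1/10$ and $N\ge1$, there is a run of length $N$ in dimension $N+1$ with $\|Q_0-I\|\le10\varsigma$ and $\varsigma/2\le e_{j+1}/e_j\le\varsigma$.*

(ii) *There are constants $c_*\in(0,1]$, $C_*$, and $T_*$ with the following property. For every $T\ge T_*$ and integer $1\le m\le c_*T$, there is a run in dimension $3m+1$ of length $\ell\le C_*mT$, with at least $c_*mT$ disjoint windows, such that*

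$$\|Q_0-I\|\le \mathrm e^{-T/2},\qquad Q_\ell=I,\qquad \mathrm e^{-5T}\le e_{j+1}/e_j\le \mathrm e^{-T/2}.$$

**4.2. Problems with prescribed iterates.**

LEMMA 12. *There is $\eta\in(0,1]$ with the following property. Let finitely many nonzero points $x_i$ satisfy $e_{i+1}\le e_i/4$. Let vectors $g_i$ and symmetric matrices $G_i$ satisfy $\|g_i\|\le5\eta e_i^2$ and $\|G_i\|\le5\eta e_i$. Then there is a $C^\infty$ function $h$ with 1-Lipschitz Hessian, vanishing near $0$ and for $\|x\|\ge2e_0$, such that $\nabla h(x_i)=g_i$ and $\nabla^2h(x_i)=G_i$.*

*Proof.* Fix a smooth $\psi$ equal to 1 near 0 and to 0 on $[1/4,\infty)$. Set

$$h(x)=\sum_i\psi\left(\frac{\|x-x_i\|^2}{e_i^2}\right)\left[g_i^T(x-x_i)+\tfrac12(x-x_i)^TG_i(x-x_i)\right].$$

The terms are supported in the disjoint balls $\|x-x_i\|\le e_i/2$. For $0\le q\le3$, the $q$th derivatives of the two factors have operator norms $O(e_i^{-q})$ and $O(\eta e_i^{3-q})$ there. Hence $\|\nabla^3h\|=O(\eta)$, independently of the dimension. ∎

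Consider a finite sequence of nonzero points $x_i$, symmetric matrices $A_i,K_i$, and vectors $\bar y_i$. We call it *admissible* if it obeys (4) with $K_i$ in place of $K(x_i)$, if $e_0\le\epsilon_0$ and $e_{i+1}\le\epsilon_0e_i$, and if

$$\|K_i-I\|\le\eta e_i,\qquad \|\bar y_i\|\le\eta e_i^2,\qquad \|(I+A_i)s_i+x_i\|\le\eta e_i^2. \tag{15}$$

LEMMA 13. *Every admissible sequence with $A_0=0$ is generated by $B^P$, under any linesearch satisfying Assumption 2, on some problem (1). The functions $k,u$ can be taken $C^\infty$ with 1-Lipschitz Hessians, with $f$ strongly convex, $x_*=0$, $K(0)=I$, and $U(0)=0$.*

*Proof.* Prescribe

$$\nabla u(x_i)=-\sum_{l\ge i}\bar y_l,\qquad \nabla k(x_i)=-(K_i+A_i)s_i-\nabla u(x_i),\qquad K(x_i)=K_i,\qquad U(x_i)=0 .$$

At the last point take $\nabla k(x_i)=x_i$ instead. By (15), $\|\nabla u(x_i)\|\le2\eta e_i^2$ and $\|\nabla k(x_i)-x_i\|\le5\eta e_i^2$. Lemma 12 supplies $u$ and $k-\frac12\|x\|^2$, and $\|\nabla^2f-I\|\le4e_0$ everywhere.

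Assumptions 1 and 3 hold with $L=1$, $\bar e=1/4$, and $\kappa=1$. By Lemma 4, the algorithm's matrices are p.d. Inductively, its direction is $s_i$, the unit step is accepted by Lemma 5(i), and its next matrix is $A_{i+1}$. ∎

**4.3. Sharpness for the $B^P$ update.** We use two kinds of *stages*, each lying in a subspace $Y$.

- An *ordinary stage* is a run from Proposition 11(ii) with $\mathrm e^{-T/2}\le\epsilon_0$, scaled so that $e_0\le\epsilon_0$.
- The *opening stage* consists of points $x_0,\dots,x_8$ on a ray, with $e_0\le\epsilon_0$, $e_{j+1}=\eta e_j^2/4$, and $Q_j=I$. Its windows are by definition the four disjoint pairs of consecutive steps.

The next lemma shows that each window can write one eigenvalue into unused coordinates without changing the iterates.

LEMMA 14. *There is $c_5>0$ with the following property. Consider a stage of length $\ell$ in $Y$ and a symmetric matrix $D$ on a subspace $Z\perp Y$. Suppose that $\|D\|\le c_5e_\ell^4$ and that the stage has at least $\operatorname{rank}D$ disjoint windows. Then its points belong to an admissible sequence in $Y\oplus Z$ with $K_0=I$, $A_0=(Q_0-I)\oplus0$, and $A_\ell=0\oplus D$.*

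*Proof.* We maintain the block form

$$A_j=\begin{pmatrix}Q_j-I&X_j^T\\X_j&D_j\end{pmatrix},\qquad X_0=0,\quad D_0=0.$$

For vectors $a_j,b_j\in Z$ to be chosen, set

$$q_j=b_j-X_js_j,\qquad K_{j+1}=I+\frac{q_js_j^T+s_jq_j^T}{\|s_j\|^2},\qquad \bar y_j=a_j-q_j .$$

Then $z_j=s_j+a_j$ and $(A_j+K_{j+1})s_j=Q_js_j+b_j$. Put $\pi_j=s_j^TQ_js_j$. Formula (4) produces the upper left block $Q_{j+1}-I$, together with

$$X_{j+1}=X_j+\frac{a_js_j^T}{\|s_j\|^2}-\frac{b_j(Q_js_j)^T}{\pi_j},\qquad D_{j+1}=D_j+\frac{a_ja_j^T}{\|s_j\|^2}-\frac{b_jb_j^T}{\pi_j}. \tag{16}$$

Assign one window to each nonzero term $\lambda ww^T$, $\|w\|=1$, of a spectral decomposition of $D$. Outside these windows take $a_j=b_j=0$. We show that a window can add $\lambda ww^T$ to the lower right block and return $X$ to zero.

In the opening stage all steps have the same direction. The choice $a_j=\zeta\|s_j\|w$, $a_{j+1}=-\zeta\|s_{j+1}\|w$, $b_j=b_{j+1}=0$ restores $X=0$ and adds $2\zeta^2ww^T$. Exchanging $a$ and $b$ adds $-2\zeta^2ww^T$.

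In a window $j,j+1,j+2$ of an ordinary stage, let

$$\theta_j=\frac{\zeta}{\sqrt{e_je_{j+1}}},\qquad \theta_{j+1}=\pm\frac{\zeta}{\sqrt{e_{j+1}e_{j+2}}},\qquad \theta_{j-1}=\theta_{j+2}=0 .$$

For the three indices $i$ of the window take $a_i=\theta_i\|s_i\|^2w$ and $b_i=(\theta_i-\theta_{i-1})\pi_iw$. Since $Q_is_i=-x_i$, the first recursion in (16) telescopes to $X_{i+1}=\theta_iwx_{i+1}^T$. Thus $X_{j+3}=0$. The second recursion adds $Sww^T$, where

$$S=\gamma_j\theta_j^2+2\pi_{j+1}\theta_j\theta_{j+1}+\gamma_{j+1}\theta_{j+1}^2,\qquad \gamma_i=\|s_i\|^2-\pi_i-\pi_{i+1}=x_{i+1}^T(x_{i+2}-x_i).$$

We have $|\gamma_i|\le1.01e_ie_{i+1}$ and $\pi_{j+1}\ge0.99e_{j+1}^2$. The two outer terms of $S$ therefore total at most $2.02\zeta^2$ in modulus. By the window property, the middle term has modulus at least $1.98\zeta^2/\sqrt{0.6}>2.55\zeta^2$. Hence $\pm S\ge\zeta^2/2$. Since $S$ is proportional to $\zeta^2$, we can arrange $S=\lambda$.

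It remains to check (15). In both cases $\zeta^2\le2\|D\|$. The vectors $a_i$, $b_i$, and $X_is_i$ therefore have norms

$$O(\zeta e_i^2/e_\ell)=O(\sqrt{c_5}\,e_i^2e_\ell).$$

The same bound holds for $q_i$ and $\bar y_i$, and $\|K_{i+1}-I\|=O(\sqrt{c_5}\,e_\ell)$. Finally,

$$(I+A_i)s_i+x_i=(Q_is_i+x_i)+X_is_i,$$

and the first term has norm at most $\eta e_i^2/4$. So (15) holds for small $c_5$. ∎

THEOREM 15. *Fix $e_0\in(0,\epsilon_0]$. There is $C=C(e_0,c_1,c_2)$ such that, for every $N\ge1$, there are a problem as in Lemma 13, of dimension at most $CN^{1/\varphi^2}$, and a starting point of norm $e_0$ with the following property. Started from $A_0=U(x_*)=0$, with any linesearch satisfying Assumption 2, the $B^P$ algorithm has*

$$e_N\ge\exp(-CN^\varphi).$$

*Proof.* We first join stages and then choose their parameters.

*Joining the stages.* Take mutually orthogonal subspaces $Y_0,\dots,Y_P$. Put the opening stage in $Y_0$, and an ordinary stage with parameters $(m_l,T_l)$ in $Y_l$ for $l\ge1$. Let $E_l$ be the initial matrix $Q_0-I$ of stage $l$. During stage $l<P$, apply Lemma 14 with $Z=Y_{l+1}$ and $D=E_{l+1}$. During stage $P$, take $D=0$.

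Stage $l<P$ then ends at a point $x\in Y_l$, with $A$ equal to $E_{l+1}$ on $Y_{l+1}$ and zero elsewhere. Scale stage $l+1$ so that its first point $x_+$ has norm $\eta\|x\|^2/4$. Join the stages by the step $s=x_+-x$, with $K_+=I$ and $\bar y=As=E_{l+1}x_+$. Then $z=(I+A)s$, so (4) leaves $A$ unchanged. Also $(I+A)s+x=(I+E_{l+1})x_+$, so (15) holds.

Let $\mathrm e^{-t_l}$ be the norm of the last point of stage $l$; note that $t_l\ge1$. The size condition in Lemma 14 holds if $T_{l+1}\ge C_1t_l$ for a suitable $C_1\ge1$. In that case

$$t_{l+1}\le2t_l+\log(4/\eta)+5C_*m_{l+1}T_{l+1}^2\le C_2m_{l+1}T_{l+1}^2 \tag{17}$$

with a constant $C_2\ge1$. Moreover, $\operatorname{rank}E_{l+1}\le4m_{l+1}$. Put $a=c_*/4$ and $b=C_1C_2$. The construction therefore succeeds if

$$m_1=1,\quad T_1\ge T_0,\qquad m_{l+1}\le am_lT_l,\quad T_{l+1}\ge bm_lT_l^2\quad(1\le l<P), \tag{18}$$

where $T_0=\max\{T_*,1/c_*,2\log(1/\epsilon_0),C_1t_0\}$. These conditions also imply $T_l\ge T_0$ and $m_l\le c_*T_l$, as Proposition 11 requires.

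*Choosing the parameters.* Let $H$ be a large constant, depending on $T_0$, with $aH\ge8$. Start from $m=\lceil N^{1/\varphi^2}\rceil$. While $m>aH$, replace $m$ by $\lceil(m/(aH))^{1/\varphi^2}\rceil$, which is at most $m/4$. List all the values obtained in increasing order as $m_2,\dots,m_P$, so that $m_2\le aH$. Set

$$m_1=1,\qquad T_1=T_0m_2/a,\qquad T_l=Hm_l^\varphi\quad(l\ge2).$$

We use $1+\varphi=\varphi^2$ and $1+2\varphi=\varphi^3$. For $2\le l<P$, the construction gives

$$m_{l+1}\le aHm_l^{\varphi^2}=am_lT_l\le8m_{l+1}.$$

Consequently, for large $H$,

$$T_{l+1}\ge H(aH/8)^\varphi m_l^{\varphi^3}=(a/8)^\varphi H^{\varphi-1}m_lT_l^2\ge bm_lT_l^2 .$$

For $l=1$ we have $m_2\le aT_1$. Since $2-\varphi<1$, we also have, for large $H$,

$$bT_1^2\le b(T_0/a)^2(aH)^{2-\varphi}m_2^\varphi\le Hm_2^\varphi=T_2.$$

Thus (18) holds.

The last stage alone has at least $c_*Hm_P^{\varphi^2}\ge N$ steps. By (17), $t_P\le C_2H^2m_P^{\varphi^3}\le CN^\varphi$. The dimension is $1+\sum_l(3m_l+1)=O(m_P)$. Lemma 13 turns the sequence into a problem on which $e_N\ge \mathrm e^{-t_P}$. ∎

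The problems of Theorem 15 satisfy the hypotheses of Corollary 10 for every $r$. Hence, for each fixed $r\ge0$, the worst-case error of $B^P$ over all dimensions is $\exp(-\Theta(N^\varphi))$.

**4.4. The $B^M$ update.** The last result shows that the term $K(x_0)-K(0)$ in (7) cannot be dropped.

THEOREM 16. *For every $e_0\in(0,\epsilon_0]$ and $N\ge1$, there are a strongly convex $k$ on $\mathbb R^{N+1}$, with 1-Lipschitz Hessian, minimizer $0$, and $K(0)=I$, and a starting point of norm $e_0$ with the following property. For $u\equiv0$, $A_0=0$, and any linesearch satisfying Assumption 2, the update (3) gives*

$$e_i\ge(\eta e_0/4)^ie_0\qquad(0\le i\le N),$$

*whereas the update (4) gives Newton's method.*

*Proof.* Take the run of Proposition 11(i) with $\varsigma=\eta e_0/2$, scaled to start at norm $e_0$. By Lemma 12 there is $k=\frac12\|x\|^2+h$ with $\nabla k(x_i)=x_i$ for all $i$, $K(x_0)=Q_0$, and $K(x_i)=I$ for $i\ge1$. Then $B_0^M=Q_0$ and $z_i=s_i$, and unit steps are accepted by Lemma 5(i). So (3) reproduces the run. In (4), $A_i=0$ implies $z_i=W_is_i$, and hence $A_{i+1}=0$. ∎

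## 5. Conclusion and further developments.

We strengthened the local convergence theorem of [13] to an explicit rate that does not require an accurate initial matrix. When the initial error in the missing Hessian has bounded rank, the dimension-free worst-case error of $B^P$ is $\exp(-\Theta(N^\varphi))$. Under the same hypotheses, $B^M$ has no dimension-free superlinear bound.

The results are local, and the lower bounds use dimensions that grow with $N$. We do not claim that the dependence on $r$ in (2) is optimal. In Theorem 15 the missing Hessian vanishes at the minimizer, but its rank elsewhere is unrestricted. We have not determined whether $\varphi$ remains the exact exponent when $u$ depends on only a fixed number of variables.

## Appendix A. Proof of Proposition 11.

We construct the runs backward in time. In terms of $F=Q^{-1}-I$, one step of a run maps $(F',x')$ to

$$x=-F'x',\qquad F=\Pi_sF'\Pi_s,\qquad s=x-x' .$$

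Given $(F,x)$, choose a unit vector $v$ with $Fv=0$ and a scalar $\nu$ with $|\nu|\ge2\|x\|$. Write $x=\xi v+x^\perp$ with $x^\perp\perp v$, and define

$$x'=\nu v+x^\perp,\qquad F'=F+\gamma vv^T+vq^T+qv^T, \tag{19}$$

$$q=-\frac{(I+F)x^\perp}{\nu},\qquad \gamma=-\frac{\xi+q^Tx^\perp}{\nu}.$$

Then $q\perp v$, $F'x'=-x$, $x-x'=(\xi-\nu)v\ne0$, and $\Pi_vF'\Pi_v=F$. So $(F',x')$ is a predecessor of $(F,x)$, provided $I+F'$ is p.d. Moreover,

$$\|F'-F\|\le6\|x\|/|\nu|\qquad\text{if }\|F\|\le1. \tag{20}$$

**A.1. Proof of part (i).** Start from $F=0$ and a unit vector $x=v_0$. Apply (19) $N$ times, always with $\nu=\|x\|/\varsigma$ and with $v$ orthogonal to all vectors used so far. Then $\xi=0$ and $\|x\|/\|x'\|=\varsigma/\sqrt{1+\varsigma^2}$.

The vector $q$ is parallel to the forward step from $x$, and hence to the preceding $v$. Thus $F$ is tridiagonal in the basis of the vectors $v$. Inductively, its off-diagonal entries have modulus at most $2\varsigma$ and its diagonal entries at most $2\varsigma^2$. So $\|F\|\le5\varsigma\le1/2$ and $\|Q-I\|\le10\varsigma$. ∎

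**A.2. Regular and singular states.** Let $Y$ be the subspace used so far; it contains $x$ and the range of $F$. We call the state $(F,x)$ *singular* if the kernel of $F$ in $Y$ is a line, and we then take $v$ on that line. We call it *regular* if $F$ is invertible on $Y$. In that case we take a new $v\perp Y$ and adjoin it to $Y$, so that $\xi=0$.

In both cases $x^\perp$ lies in the range of $F$. Let $G$ be the pseudoinverse of $F$, and put

$$g=(I+G)x^\perp,\qquad \mu=g^Tx^\perp,\qquad w=\nu v+g .$$

LEMMA 17. (i) *If $\xi\nu+\mu\ne0$, the new state is regular, and*

$$G'=G-\frac{ww^T}{\xi\nu+\mu},\qquad g'=\vartheta w,\qquad \mu'=\vartheta(\nu^2+\mu),\qquad\text{where }\vartheta=\frac{\xi\nu-\nu^2}{\xi\nu+\mu}.$$

(ii) *If $\xi\nu+\mu=0$, the new state is singular with null vector $w$, and $G'=\Pi_wG\Pi_w$.*

*Proof.* We have $Gq=-g/\nu$, so $w=\nu(v-Gq)$. In the splitting $Y=\operatorname{range}F\oplus\mathbb Rv$, the Schur complement of $F$ in $F'$ is

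$$\gamma-q^TGq=-(\xi\nu+\mu)/\nu^2 .$$

If it is nonzero, block inversion gives $G'$. The other formulas in (i) follow from $(I+G)x'=w$ and $w^Tx'=\nu^2+\mu$.

If it is zero, the kernel of $F'$ in $Y$ is spanned by $w$. For $y\in Y$ with $y\perp w$, we have $v^Ty=q^TGy$, and hence $F'Gy=y$. Thus $G'y=\Pi_wGy$. ∎

We will use case (ii) when $G$ is nearly of rank one. Suppose that $G=hh^T+D$ with $h\perp v$ and that, for a small $\delta$,

$$\sin\angle(g,h)=O(\delta),\qquad \|x^\perp\|=O(\delta)|\nu|,\qquad \tau:=\|g\|/|\nu|\in[1/2,2]. \tag{21}$$

Then $G'=h'h'^T+D'$, where $h'=\Pi_wh$ and $\|D'\|\le\|D\|$. With $\hat h=h/\|h\|$, we have $x'/\nu=v+O(\delta)$ and $w/\nu=v\pm\tau\hat h+O(\delta)$. The projections of $v$ and $\hat h$ onto $(v\pm\tau\hat h)^\perp$ are parallel, with norms $\tau/\sqrt{1+\tau^2}$ and $1/\sqrt{1+\tau^2}$. The new state therefore satisfies

$$\sin\angle(x'^\perp,h')=O(\delta),\qquad \frac{\|x'^\perp\|}{|\xi'|}=\tau(1+O(\delta)),\qquad \|h'\|^2=\frac{1+O(\delta)}{1+\tau^2}\|h\|^2. \tag{22}$$

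**A.3. Proof of part (ii).** Put $\omega=\mathrm e^T$, with $T$ large. The run consists of $m$ blocks. Each block starts from a singular state with

$$|\xi|\ge\|x\|/2,\qquad \|G\|\le\Gamma,\qquad \omega^3\le\Gamma\le\omega^{7/2}. \tag{23}$$

For the first block, take $Y=\mathbb Rv$, $F=0$, $x=v$, and $\Gamma=\omega^3$. The first four steps of a block create a dominant eigenvalue of $G$. Each remaining step roughly halves it.

*The first four steps.* Normalize $\|x\|=1$, and let subscripts $0,\dots,4$ count backward steps in the block. By (23), $\|g_0\|,|\mu_0|\le2\omega^{7/2}$. Steps 1–3 use Lemma 17(i).

1. Take $\nu_1=-\operatorname{sign}(\xi)\omega^4$. Then $-(\xi\nu_1+\mu_0)$, $\|w_1\|$, and $\vartheta_1$ are all $\asymp\omega^4$. Hence $G_1=G_0+hh^T$, with $h$ parallel to $g_1$, and
$$\|h\|^2\asymp\omega^4,\qquad \|g_1\|\asymp\omega^8,\qquad \mu_1\asymp\omega^{12}.$$

2. Take $\nu_2=\omega^7$. Then $w_2=\nu_2v_2+g_1$ has norm $\asymp\omega^8$, and $\sin\angle(w_2,h)=O(1/\omega)$. Also
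$$g_2=-\frac{\nu_2^2}{\mu_1}w_2,\qquad \|g_2\|\asymp\omega^{10},\qquad -\mu_2=\frac{\nu_2^2(\nu_2^2+\mu_1)}{\mu_1}\asymp\omega^{16}.$$

3. Take $\nu_3=\sqrt{-\mu_2}\asymp\omega^8$. Then $\mu_3=0$ and $g_3=w_3=\nu_3v_3+g_2$. So $\|g_3\|\asymp\omega^{10}$ and $\sin\angle(g_3,h)=O(1/\omega)$. Expanding $G_3=G_1-w_2w_2^T/\mu_1+w_3w_3^T/\nu_3^2$ gives
$$G_3=hh^T+G_0-\frac{w_2w_2^T}{\nu_2^2+\mu_1}+v_3v_3^T+\frac{v_3g_2^T+g_2v_3^T}{\nu_3}.$$
Thus $G_3=hh^T+D$ with $\|D\|\le\Gamma+O(\omega^2)\le2\Gamma-1$.

4. Take $\nu_4=\|g_3\|$. Since $\xi=\mu_3=0$, Lemma 17(ii) applies.

These steps add three dimensions. Their ratios $\|x\|/\|x'\|$ are $\asymp\omega^{-4},\omega^{-3},\omega^{-1},\omega^{-2}$, respectively.

For the rest of the block let $\delta=2\Gamma/\|h\|^2$, where $h$ is the current vector. At step 4, $\delta$ lies between constant multiples of $\omega^{-1}$ and $\omega^{-1/2}$. Thus (21) holds there with $\tau=1$. By (22), the resulting state satisfies

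$$\sin^2\angle(x^\perp,h)\le\delta,\qquad \big|\log(\|x^\perp\|/|\xi|)\big|\le C_3\delta, \tag{24}$$

for a sufficiently large constant $C_3$.

*The remaining steps.* Fix a small constant $\delta_0$, chosen after $C_3$, with $C_3\delta_0\le1/100$. While $\delta\le\delta_0$, take $\nu=-\mu/\xi$, so that Lemma 17(ii) applies. We show that (24) persists.

Since $g=(h^Tx^\perp)h+(I+D)x^\perp$ and $\|I+D\|\le\delta\|h\|^2$, condition (24) gives $\sin\angle(g,h)=O(\delta)$ and

$$\|g\|=\|h\|^2\|x^\perp\|(1+O(\delta)),\qquad \mu=\|h\|^2\|x^\perp\|^2(1+O(\delta)).$$

Hence (21) holds with $\tau=(1+O(\delta))|\xi|/\|x^\perp\|$, and the implied constants do not depend on $C_3$. For small $\delta_0$, (22) yields

$$1.9\le\delta'/\delta\le2.1,\qquad \sin^2\angle(x'^\perp,h')=O(\delta^2)\le\delta' .$$

It also yields, for large $C_3$,

$$\big|\log(\|x'^\perp\|/|\xi'|)\big|\le C_3\delta+O(\delta)\le C_3\delta'.$$

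This is (24) for the new state.

It follows that there are $\asymp T$ such steps before $\delta$ exceeds $\delta_0$. The ratio for each of them is

$$\frac{\|x\|}{\|x'\|}=\frac{\tau\sqrt{1+\tau^2}}{\|h\|^2}(1+O(\delta)),$$

which is within 3% of $\sqrt2/\|h\|^2$ for small $\delta_0$. In forward order, each such ratio is therefore at most $1.03/(0.97\cdot1.9)<0.6$ times the preceding one. Any three consecutive steps of this kind form a window. Their ratios lie between constant multiples of $\omega^{-4}$ and $\omega^{-3}$.

*Joining the blocks.* A block ends with $\delta_0<\delta\le2.1\delta_0$. Then (24) gives $|\xi|\ge\|x\|/2$, and $\|G\|\le C_4\Gamma$ with $C_4=2/\delta_0+2$. The next block can start with $C_4\Gamma$ in place of $\Gamma$. Condition (23) holds for all $m$ blocks if $C_4^m\le\omega^{1/2}$, which follows from $m\le c_*T$ for small $c_*$.

The whole sequence has dimension $3m+1$, length $O(mT)$, and at least $c_*mT$ disjoint windows after decreasing $c_*$. For large $T$, every ratio lies in $[\omega^{-5},\omega^{-1/2}]$, and every step has $\|x\|/|\nu|=O(1/\omega)$. Summing (20) gives, inductively,

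$$\|F\|=O(T^2/\omega)\le\tfrac12\omega^{-1/2}.$$

Thus every $I+F$ is p.d. and $\|Q-I\|\le\omega^{-1/2}$. Read forward, the sequence is a run that ends with $F=0$, that is, with $Q_\ell=I$. ∎
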